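# Reducing Nonstationary Mixing Data to I.I.D. Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask at what cost an arbitrary guarantee for i.i.d. data can be transferred to data whose distribution drifts. Consider $n$ independent observations whose consecutive laws differ by at most $\gamma$ in total variation. We show that $m\le n/2$ of them can be selected, without looking at their values, so that their joint law is within $O(m^2\gamma^2/n)$ of an i.i.d. sample from the average law. No procedure does better in the worst case. Consequently, every learner with i.i.d. excess risk $m^{-a}$, $0<a<1$, yields excess risk $O(\gamma^{a/(1+a)})$ under drift, with or without uniform convergence. When drift is measured by discrepancy, this rate persists for proper learners, while for improper learners the best general rate is $\gamma^{a/(1+2a)}$. The upper bounds extend to $\beta$-mixing processes. Our lower bound also shows that agnostic transductive learning and PAC learning are not equivalent for general bounded losses.

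## 1 Introduction

Suppose we have a method for some statistical task, together with a guarantee that holds for i.i.d. data. The data in fact arrive as a stream whose distribution changes a little at each step. We would like to know how much of the guarantee can be kept, using nothing else about the method or the task. Two lines of work bear on this problem.

The first concerns learning under drift. For binary classification with VC dimension $d$, the work of Bartlett (1992), Helmbold and Long (1994), Barve and Long (1997) and Long (1999) shows that excess risk $\epsilon$ is attainable up to a drift rate of order $\epsilon^3/d$ in the agnostic case, and $\epsilon^2/d$ in the realizable case. In both cases the tolerable drift is $\epsilon$ divided by the i.i.d. sample complexity. Mohri and Muñoz Medina (2012) replace total variation by a smaller, class-dependent discrepancy. Later work treats unknown drift (Mazzetto and Upfal, 2023), fast rates (Brock and Nagler, 2026) and efficient algorithms (Ma et al., 2026).

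These analyses use uniform convergence or the structure of a particular problem. However, many problems are learnable without uniform convergence (Shalev-Shwartz et al., 2010), and some only by improper learners (Daniely and Shalev-Shwartz, 2014). To our knowledge, it has remained open whether the drift tolerance found for classification is available for every problem.

The second line compares non-identical samples with i.i.d. ones directly. A uniformly chosen $m$ out of $n$ independent observations are within $m^2/n$ of an i.i.d. sample from the average law (Diaconis and Freedman, 1980). Heterogeneity can indeed be costly: with one observation per distribution, testing uniformity of the average requires linearly many samples in the alphabet size (Garg et al., 2023). Finer comparisons are due to Roos (2010) and Han and Niles-Weed (2024).

The latter work is the closest to our main theorem. It bounds the distance between a shuffled sample and an i.i.d. one through a $\chi^2$ channel capacity. That capacity is at most the total drift, so one obtains an error $O(n\gamma)$ when $n\gamma$ is small. Our error is of order $n\gamma^2$ for $m=n/2$, so it can vanish even when the distribution changes completely many times.

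Our starting point is the method of Hanneke and Yang (2015) for nonstationary mixing processes. They thin a recent window until the retained points are nearly independent, apply a result for independent data, and charge the drift in the window to a cumulative budget. The retained points still have different distributions, and for this they use uniform convergence over a VC subgraph class. We show that a second, randomized thinning also makes the points nearly *identically distributed*. After that, any i.i.d. result applies.

### 1.1 Definitions and Summary of Main Result

Let $Z_1,Z_2,\ldots$ take values in a standard Borel space $\mathcal Z$, and let $P_t$ be the law of $Z_t$. Write $\|P-Q\|=\sup_E|P(E)-Q(E)|$ and $Pg=\int g\,dP$. The mixing coefficient $\beta_k$ is the supremum over $t$ of the total variation distance between the joint law of $(Z_s)_{s\le t}$ and $(Z_s)_{s\ge t+k}$ and the product of their laws. A *product process* has $\beta_1=0$. We assume that all procedures, and the infima appearing below, are measurable.

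We now describe the thinning. Split $\{1,\ldots,n\}$ recursively into intervals, called *blocks*. A block $B$ with $|B|\ge2$ has a left child $B'$ of size $\lceil|B|/2\rceil$ and a right child $B''$ of size $\lfloor|B|/2\rfloor$. Put $p=|B'|/|B|$.

If $j$ indices were drawn from $B$ with replacement, the number $X$ falling in $B'$ would have the law $b_{B,j}=\mathrm{Binomial}(j,p)$. We alter this law so that neither child is overfilled, while keeping its mean. For $j\le|B|$, let $\tilde X$ be the point nearest to $X$ in the interval
$$
\big[\max\{0,j-|B''|\},\ \min\{j,|B'|\}\big], \tag{1}
$$
which contains $jp$. If $\mathbb E\tilde X=jp$, let $\nu_{B,j}$ be the law of $\tilde X$. Otherwise, let $x^*$ be the upper endpoint of (1) if $\mathbb E\tilde X<jp$ and the lower endpoint if not, and put
$$
\nu_{B,j}=(1-\lambda)\,\mathrm{Law}(\tilde X)+\lambda\,\delta_{x^*},\qquad \lambda=\frac{jp-\mathbb E\tilde X}{x^*-\mathbb E\tilde X}.
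$$
For $j>|B|$, a case needed only in the analysis, put $\nu_{B,j}=b_{B,j}$.

The random multiset $\mathrm{Select}(B,j)$ is defined as follows. If $|B|=1$, it consists of $j$ copies of the element of $B$. Otherwise, draw $J\sim\nu_{B,j}$ and take the union of independent runs of $\mathrm{Select}(B',J)$ and $\mathrm{Select}(B'',j-J)$.

For $m\le n$, let $I_1,\ldots,I_m$ be the elements of $\mathrm{Select}(\{1,\ldots,n\},m)$ in uniformly random order. By (1) they are distinct, and their law depends only on $m$ and $n$.

**Theorem 1.** *For every $\sigma\in(0,1)$ there is a constant $c_\sigma$ such that the following holds. Let $t_1<\cdots<t_n$ be times at least $k$ apart, let $Q_i=P_{t_i}$, and let $\bar Q=\frac1n\sum_iQ_i$. If $1\le m\le\sigma n$ and the indices are drawn independently of the data, then*
$$
\Big\|\mathrm{Law}\big(Z_{t_{I_1}},\ldots,Z_{t_{I_m}}\big)-\bar Q^{\otimes m}\Big\|
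\le c_\sigma\Big(\frac mn\Big)^2\sum_{i=2}^n\|Q_i-Q_{i-1}\|^2+(m-1)\beta_k .
$$

The drift enters through its *squares*. Uniform thinning does not have this property. For independent $\mathrm{Bernoulli}(i/n)$ variables, the sum of a uniformly chosen half has asymptotically $5/6$ of the i.i.d. variance. Since both sums are sub-Gaussian at scale $\sqrt n$, their laws stay a constant distance apart. Theorem 1 gives $O(1/n)$ in this example.

Section 2 proves the theorem. Section 3 turns to learning, and Section 4 gives lower bounds, including one matching the drift term of Theorem 1. For product processes with drift rate $\gamma$, a learner with i.i.d. excess risk $m^{-a}$, $0<a<1$, gives the following orders of excess risk.

| Measure of drift | Proper learner | Arbitrary learner |
|---|---|---|
| Total variation | $\gamma^{a/(1+a)}$ | $\gamma^{a/(1+a)}$ |
| Discrepancy | $\gamma^{a/(1+a)}$ | $\gamma^{a/(1+2a)}$ |

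We prove that the last entry is optimal for every $a$. At $a=1/2$, the other entries match the lower bound of Barve and Long (1997).

## 2 Proof of Theorem 1

We use the following standard fact (Volkonskii and Rozanov, 1959; see also Yu, 1994, Corollary 2.7).

**Lemma 1.** *Let $X_1,\ldots,X_l$ be subvectors of $(Z_t)$ such that every time in $X_{j+1}$ exceeds every time in $X_j$ by at least $k$. Their joint law is within $(l-1)\beta_k$ of the product of their laws.*

We also use a telescoping argument of the kind Le Cam (1960) used for Poisson approximation. For symmetric signed measures $\mu$ on $\mathcal Z^i$ and $\mu'$ on $\mathcal Z^j$, let $\mu\mu'$ be the average of $\mu\otimes\mu'$ over all permutations of the coordinates. This product is bilinear, commutative and associative, and $Q^j=Q^{\otimes j}$ for a measure $Q$ on $\mathcal Z$. Let $|\cdot|_1$ be the variation norm, so that $|P-Q|_1=2\|P-Q\|$. Then $|\mu\mu'|_1\le|\mu|_1|\mu'|_1$.

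**Lemma 2.** *If $Q,R_1,\ldots,R_j$ are probability measures on $\mathcal Z$ with $\|R_l-Q\|\le D$ for all $l$, then*
$$
\Big|\prod_{l=1}^jR_l-Q^j-Q^{j-1}\sum_{l=1}^j(R_l-Q)\Big|_1\le2j^2D^2 .
$$

*Proof.* Telescoping gives $\prod_lR_l-Q^j=\sum_l\big(\prod_{i<l}R_i\big)(R_l-Q)Q^{j-l}$. The measure in the statement therefore equals
$$
\sum_{l=1}^j\Big(\prod_{i<l}R_i-Q^{l-1}\Big)(R_l-Q)\,Q^{j-l}.
$$
By the same identity, the first factor of the $l$th term has norm at most $2(l-1)D$. The total is at most $4D^2\binom j2$. ∎

*Proof of Theorem 1.* Apply Lemma 1 conditionally on the indices. At a cost of $(m-1)\beta_k$, we may then suppose that the observations are independent.

For a block $B$, define
$$
Q_B=\frac1{|B|}\sum_{i\in B}Q_i,\qquad
D_B=\sum_{i:\,i-1,i\in B}\|Q_i-Q_{i-1}\|,\qquad
M_{B,j}=\mathbb E\prod_{i\in\mathrm{Select}(B,j)}Q_i ,
$$
and let $\mathrm{err}_B(j)=|M_{B,j}-Q_B^j|_1$. For the root block, $M_{B,m}$ is the law of the selected sample. For blocks of size one, $\mathrm{err}_B(j)=0$.

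We first check that the altered splits are close to binomial. Fix $B$ with $|B|\ge2$ and $j\le|B|$, and let $q_{B,j}=\mathbb P(X\ne\tilde X)$. Then $|\mathbb E\tilde X-jp|\le jq_{B,j}$. If $j\in\{0,|B|\}$, the interval (1) is the single point $jp$, and no correction is made. Otherwise, the distances from $jp$ to its endpoints are
$$
\min\{jp,(|B|-j)(1-p)\}\quad\text{and}\quad\min\{j(1-p),(|B|-j)p\}.
$$
Both are at least $1/3$, because $p\in[1/2,2/3]$. Since $jp$ lies between $\mathbb E\tilde X$ and $x^*$, we obtain $\lambda\le3jq_{B,j}$. Hence
$$
\sum_x|\nu_{B,j}(x)-b_{B,j}(x)|\le 8|B|\,q_{B,j}. \tag{2}
$$

Next we show that the alteration has no first-order effect. Every $\nu_{B,j}$ has mean $jp$. By induction, each element of $B$ therefore has expected multiplicity $j/|B|$ in $\mathrm{Select}(B,j)$, for every $j$. Also $\|Q_i-Q_B\|\le D_B$ for $i\in B$. For $j\ge1$, averaging Lemma 2 over the selections in the two children gives
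$$
M_{B',x}M_{B'',j-x}=Q_B^j+Q_B^{j-1}\big(xQ_{B'}+(j-x)Q_{B''}-jQ_B\big)+W_x,
\qquad |W_x|_1\le2j^2D_B^2 .
$$
Apart from $W_x$, the right side is affine in $x$. The laws $\nu_{B,j}$ and $b_{B,j}$ have the same mean, so for $j\le|B|$, (2) yields
$$
\Big|\sum_x\big(\nu_{B,j}(x)-b_{B,j}(x)\big)M_{B',x}M_{B'',j-x}\Big|_1\le16|B|^3D_B^2\,q_{B,j}. \tag{3}
$$
The left side vanishes for $j=0$ and for $j>|B|$. In the latter case we set $q_{B,j}=0$.

The definition of Select and the binomial theorem give
$$
M_{B,j}=\sum_x\nu_{B,j}(x)M_{B',x}M_{B'',j-x},\qquad
Q_B^j=\sum_xb_{B,j}(x)Q_{B'}^xQ_{B''}^{j-x}.
$$
Subtracting and using (3), we find
$$
\mathrm{err}_B(j)\le16|B|^3D_B^2\,q_{B,j}+\sum_xb_{B,j}(x)\big(\mathrm{err}_{B'}(x)+\mathrm{err}_{B''}(j-x)\big). \tag{4}
$$

Now draw $m$ indices from $\{1,\ldots,n\}$ uniformly with replacement, and let $N_B$ be the number in $B$. Given $N_B$, the count $N_{B'}$ has law $b_{B,N_B}$. It falls outside (1) only if a child is overfilled. Taking $j=N_B$ in (4), then taking expectations and summing over the tree, we obtain
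$$
\mathrm{err}_{\{1,\ldots,n\}}(m)\le16\sum_{B:\,|B|\ge2}|B|^3D_B^2\Big(\mathbb P(N_{B'}>|B'|)+\mathbb P(N_{B''}>|B''|)\Big). \tag{5}
$$

It remains to bound these probabilities. Let $s=m/n$ and $\tau=\sigma e^{1-\sigma}<1$, so that $se^{1-s}\le\tau$. For any block $C$ we have $\mathbb Es^{-N_C}\le e^{(1-s)|C|}$. By Markov's inequality,
$$
\mathbb P(N_C\ge|C|+1)\le s^{|C|+1}e^{(1-s)|C|}\le e\,s^2\tau^{|C|-1}.
$$
By Cauchy–Schwarz, $D_B^2\le|B|\sum_{i:\,i-1,i\in B}\|Q_i-Q_{i-1}\|^2$. The blocks containing a given pair $\{i-1,i\}$ are nested, so their sizes are distinct. Thus (5) is at most
$$
32e\,s^2\Big(\sum_{L\ge2}L^4\tau^{\lfloor L/2\rfloor-1}\Big)\sum_{i=2}^n\|Q_i-Q_{i-1}\|^2 .
$$
The series converges and depends only on $\sigma$. ∎

## 3 Learning without Uniform Convergence

A *learning problem* is a pair $\mathcal F\subseteq\mathcal G$ of classes of loss functions $\mathcal Z\to[0,1]$. A learner $A$ outputs elements of $\mathcal G$ and competes with $\mathcal F$. It has *rate* $\epsilon(\cdot)$, a nonnegative nonincreasing function, if
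$$
\mathbb E_{X\sim P^{\otimes m}}\big[P\,A(X)\big]\le\inf_{f\in\mathcal F}Pf+\epsilon(m)\qquad\text{for every }P\text{ and }m .
$$
It is *proper* if its outputs lie in $\mathcal F$, in which case we may take $\mathcal G=\mathcal F$. Write $\bar\epsilon(m)=\frac1m\sum_{j=1}^m\epsilon(j)$. The *discrepancy* is
$$
\rho(P,Q)=\sup_{g\in\mathcal G}|Pg-Qg|\le\|P-Q\|.
$$

At time $t$ we must choose $\hat g_t\in\mathcal G$ using $Z_1,\ldots,Z_{t-1}$. Its excess risk is
$$
\mathcal E_t=\mathbb E\,\hat g_t(Z_t)-\inf_{f\in\mathcal F}P_tf .
$$
As in Hanneke and Yang (2015), we use a spaced window $Y_i=Z_{t-ik}$, $1\le i\le n$, with $nk<t$. We set $\hat g_t=A(Y_{I_1},\ldots,Y_{I_m})$ for random indices $I_1,\ldots,I_m$. Given bounds $\Delta_s$ on the one-step drift, let $V_t=\sum_{s=t-nk+1}^t\Delta_s$.

**Theorem 2.** *Let $A$ have rate $\epsilon(\cdot)$.*

*(i) Suppose $\|P_s-P_{s-1}\|\le\Delta_s$ for all $s$. With $n=2m$ and the indices of Theorem 1, there is a universal constant $c$ such that*
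$$\mathcal E_t\le\epsilon(m)+cV_t+m\beta_k .$$

*(ii) Suppose $\rho(P_s,P_{s-1})\le\Delta_s$ for all $s$, and $A$ is proper. With $m$ a power of two, $n=2m$, and independent uniform indices,*
$$\mathcal E_t\le4\bar\epsilon(m)+1/m+6V_t+13\beta_k .$$

*(iii) Suppose $\rho(P_s,P_{s-1})\le\Delta_s$ for all $s$. With any $m,n$ and independent uniform indices,*
$$\mathcal E_t\le\epsilon(m)+m/n+2V_t+4\beta_k .$$

Part (i) needs only a first-order comparison, so a version of it can also be deduced from Han and Niles-Weed (2024). Under discrepancy drift the laws $P_s$ may be mutually singular, and Theorem 1 is then of little use. Parts (ii) and (iii) instead apply the guarantee of $A$ to an empirical distribution, a device of Shalev-Shwartz et al. (2010) also used by Asilis et al. (2024). The new step is a recursion that removes the term $m/n$ for proper learners.

*Proof.* Write $P=P_t$, $V=V_t$ and $L=\inf_{f\in\mathcal F}Pf$. The predictor uses no data after time $t-k$, so Lemma 1 gives
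$$
\mathcal E_t\le\mathbb E[P\hat g_t]-L+\beta_k. \tag{6}
$$

For (i), list the window in chronological order before selecting. Its average law $\bar Q$ satisfies $\|\bar Q-P\|\le V$, and its squared increments sum to at most $V$. By Theorem 1,
$$
\mathbb E[\bar Q\hat g_t]\le\inf_{f\in\mathcal F}\bar Qf+\epsilon(m)+c_{1/2}V+(m-1)\beta_k .
$$
Replacing $\bar Q$ by $P$ on both sides costs $2V$, and (6) completes this part.

For the other parts, put $\eta=V+3\beta_k$. Suppose $\hat g$ is computed from a fixed set of window points that excludes $Y_i$. Apply Lemma 1 to the earlier points, $Y_i$, and the later points, and then to the earlier and later points alone. This shows that the law of $(\hat g,Y_i)$ is within $3\beta_k$ of the product of its marginals. Hence
$$
\mathbb E\,\hat g(Y_i)\ge\mathbb E[P\hat g]-\eta. \tag{7}
$$

Let $S\subseteq\{1,\ldots,n\}$ be nonempty. Draw $j$ independent uniform indices from $S$, let $U$ be the set of indices drawn, and let $\hat g$ be the output of $A$ on the resulting $j$ points. Given the data, its input is an i.i.d. sample from the empirical distribution on $S$. Therefore
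$$
\mathbb E\sum_{i\in S}\hat g(Y_i)\le\mathbb E\inf_{f\in\mathcal F}\sum_{i\in S}f(Y_i)+|S|\,\epsilon(j). \tag{8}
$$

For (iii), take $S=\{1,\ldots,n\}$ and $j=m$. The right side of (8) is at most $n(L+V+\epsilon(m))$. On the left, discard the terms in $U$ and apply (7) to the rest, conditionally on the indices. This gives the lower bound $n\,\mathbb E[P\hat g]-m-n\eta$. Dividing by $n$ and using (6) proves (iii).

For (ii), we must control how much the learner can gain on the points in $U$. Define
$$
\Phi(S)=|S|L-\mathbb E\inf_{f\in\mathcal F}\sum_{i\in S}f(Y_i),\qquad \phi(j)=\max_{|S|\le j}\Phi(S),
$$
with $\Phi(\emptyset)=0$. Since $\hat g\in\mathcal F$, the conditional expectation of $\sum_{i\in U}\hat g(Y_i)$ given the indices is at least $|U|L-\phi(j)$. Using (7) for the remaining terms of (8), we obtain
$$
\Phi(S)+\mathbb E\big[(|S|-|U|)(P\hat g-L)\big]\le\phi(j)+|S|\big(\epsilon(j)+\eta\big). \tag{9}
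$$
Properness also gives $P\hat g\ge L$. Maximizing (9) over $|S|\le2j$ thus yields
$$
\phi(2j)\le\phi(j)+2j\big(\epsilon(j)+\eta\big),\qquad \phi(1)\le1. \tag{10}
$$

Finally, apply (9) with $S=\{1,\ldots,2m\}$ and $j=m$. Here $|S|-|U|\ge m$ and $\Phi(S)\ge-2mV$. Iterating (10),
$$
m\big(\mathbb E[P\hat g_t]-L\big)\le2mV+1+\sum_{l=0}^{\log_2m}2^{l+1}\big(\epsilon(2^l)+\eta\big)
\le2mV+1+4m\bar\epsilon(m)+4m\eta ,
$$
where the last step uses the monotonicity of $\epsilon$. Together with (6), this proves (ii). ∎

For i.i.d. data and $m$ a power of two, (10) shows that the minimal empirical risk on $m$ points underestimates $L$ by at most $4\bar\epsilon(m)+1/m$ in expectation. The corresponding lemma of Shalev-Shwartz et al. (2010) evaluates $\epsilon$ at a sample size $o(\sqrt m)$.

**Corollary 1.** *Suppose $\epsilon(m)=O(m^{-a})$, $\beta_k=O(k^{-r})$ and $\sum_{t\le T}\Delta_t=O(T^\alpha)$, where $0<a<1$, $r>0$ and $0\le\alpha<1$. In cases (i), (ii) and (iii) respectively, define $\kappa$ by*
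$$
\frac1\kappa=\Big(1+\frac1a\Big)\Big(1+\frac1r\Big),\qquad
\frac1\kappa=1+\frac1a+\frac1r,\qquad
\frac1\kappa=2+\frac1a+\frac1r .
$$
*With window parameters depending only on $t,a,r,\alpha$, we have $\sum_{t\le T}\mathcal E_t\le O\big(T^{1-(1-\alpha)\kappa}\big)$.*

*Proof.* For $2^j\le t<2^{j+1}$, put $\delta=2^{-j(1-\alpha)\kappa}$ and let $m$ be the least power of two with $m\ge\delta^{-1/a}$. Take $k=\lceil(m/\delta)^{1/r}\rceil$ in case (i), and $k=\lceil\delta^{-1/r}\rceil$ otherwise. In case (iii), take $n=\lceil m/\delta\rceil$.

Theorem 2 then gives $\mathcal E_t\le O(\delta+V_t)$. In each case $nk=O(\delta^{1-1/\kappa})=O(\delta2^{j(1-\alpha)})$, so the window fits for all large $j$. At the finitely many earlier times we predict arbitrarily.

Each $\Delta_s$ occurs in at most $nk$ of the windows with this value of $j$, so their $V_t$ sum to $O(nk2^{j\alpha})=O(\delta2^j)$. Summing over $j\le\log_2T$ gives the result. ∎

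At $a=1/2$, case (i) gives the exponent $\frac{3+(2+\alpha)r}{3+3r}$ of Hanneke and Yang (2015), now for every problem with that i.i.d. rate. Case (ii) gives the smaller exponent $1-\frac{(1-\alpha)r}{1+3r}$, under their notion of drift and with no VC assumption.

## 4 Product Processes

We now take the observations to be independent, and set $k=1$. If $\|P_t-P_{t-1}\|\le\gamma$ and $m\le n/2$, the error in Theorem 1 is $O(m^2\gamma^2/n)$. Any procedure requiring $m$ i.i.d. samples can therefore be run on the average law $\bar P=\frac1n\sum_{t\le n}P_t$ using
$$
n=O\big(m+m^2\gamma^2/\delta\big)
$$
observations. Its failure probability increases by at most $\delta$.

For example, on an alphabet of size $K$ and at constant accuracy, the tester of Paninski (2008) now tests uniformity of $\bar P$ from $O(\sqrt K+\gamma^2K)$ observations. This interpolates between the i.i.d. bound and the linear lower bound of Garg et al. (2023) at $\gamma=1$.

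The error $m^2\gamma^2/n$ cannot be improved, even by procedures that inspect the data or create new points.

**Theorem 3.** *Let $2\le m\le n$ and $0<\gamma\le1$. There is a space $\mathcal Z$ such that, for every randomized map $\Psi:\mathcal Z^n\to\mathcal Z^m$, some product process with $\|P_t-P_{t-1}\|\le\gamma$ satisfies*
$$
\big\|\mathrm{Law}(\Psi(Z_1,\ldots,Z_n))-\bar P^{\otimes m}\big\|\ge\tfrac1{24}\min\{1,m^2\gamma^2/n\}.
$$

*Proof.* Let $\theta,r_1,\ldots,r_n$ be independent and uniform on $\mathbb R/\mathbb Z$. With $*$ a dummy point, put
$$
P_t=(1-\gamma)\delta_*+\tfrac\gamma2\,\delta_{(t,0,r_t)}+\tfrac\gamma2\,\delta_{(t,1,r_t+\theta)}.
$$
Let $H_\theta$ be the set of $m$-tuples containing points $(t,0,x)$ and $(t,1,x+\theta)$ for some $t,x$. After averaging over the $r_t$, the data are independent of $\theta$. Any tuple belongs to $H_\theta$ for only finitely many $\theta$. Hence, for almost every choice of parameters, the output of $\Psi$ lies in $H_\theta$ with probability zero.

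Under $\bar P^{\otimes m}$, let $N$ count the pairs of positions holding the two different non-dummy atoms of a single $P_t$. Then
$$
\mu=\mathbb EN=\binom m2\frac{\gamma^2}{2n}\ge\frac{m^2\gamma^2}{8n},\qquad
\mathbb EN^2\le\mu+\mu^2+m(m-1)(m-2)\frac{\gamma^3}{4n^2}\le2\mu+\mu^2 .
$$
By the second moment inequality, $\bar P^{\otimes m}(H_\theta)\ge\mu/(2+\mu)\ge\frac13\min\{1,\mu\}$. ∎

### 4.1 Constant Drift Rate

With $\Delta_t=\gamma$, Theorem 2(i) reads $\mathcal E_t\le\epsilon(m)+O(m\gamma)$ for $t>2m$. So every problem with i.i.d. sample complexity $m(\epsilon)$ tolerates total variation drift of order $\epsilon/m(\epsilon)$, at excess risk $2\epsilon$. This answers the question of the introduction for total variation.

Taking $m\asymp\gamma^{-1/(1+a)}$ in (i) and (ii) gives three entries of the table in Section 1.1. The fourth follows from (iii), with $m\asymp\gamma^{-1/(1+2a)}$ and $n\asymp m^{1+a}$. We now show that this slower rate is unavoidable.

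**Theorem 4.** *For every $a\in(0,1]$ there is a learning problem, admitting a learner of rate $2m^{-a}$, with the following property. For every $\gamma\in(0,1)$ and every prediction strategy, some product process with $\rho(P_t,P_{t-1})\le\gamma$ satisfies*
$$
\sum_{t=1}^T\mathcal E_t\ge\tfrac1{600}\,\gamma^{a/(1+2a)}\,T\qquad\text{for all }T\ge2/\gamma .
$$

The construction is in the spirit of polynomial secret sharing (Shamir, 1979). Let $\mathcal M_n$ be the space of real polynomials in $x_1,\ldots,x_n$ of degree at most one in each variable. We regard these spaces as disjoint for different $n$. For $\theta\in\mathcal M_n$, $i\le n$ and $u\in[0,1]$, define
$$
z(\theta,i,u)=\big(n,\,i,\,u,\,\theta|_{x_i=u}\big),\qquad
E_{\theta,i}=\{z(\theta,i,u):u\in[0,1]\},\qquad
E_\theta=\bigcup_iE_{\theta,i}.
$$
Let $\mathcal Z$ consist of all these points and a dummy point $*$. We use two properties.

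**(P1)** Two distinct points of $E_{\theta,i}$ determine $\theta$, since $\theta$ is affine in $x_i$.

**(P2)** If $\theta$ has independent standard Gaussian coefficients, then for any fixed $u_1,\ldots,u_n$, its conditional law given $(z(\theta,i,u_i))_{i\le n}$ has no atoms. Indeed, the restrictions are linear in $\theta$, and all of them vanish on the nonzero polynomial $\prod_i(x_i-u_i)$.

We describe each loss function $g$ by its *gain* $1-g$. For $\theta\in\mathcal M_n$, put $v_\theta=v_n=n^{-a/(1+a)}$. The members of $\mathcal F$ have gains $\frac{v_\theta}{48}\mathbf 1_{E_\theta}$. The class $\mathcal G$ consists of $\mathcal F$ and all functions with gains
$$
\max\Big\{\mathbf 1_S,\ \max_{\theta\in\Theta}v_\theta\mathbf 1_{E_\theta}\Big\},
$$
where $S\subset\mathcal Z\setminus\{*\}$ and $\Theta\subset\bigcup_n\mathcal M_n$ are finite. A member of $\mathcal F$ is assigned the set $\Theta=\{\theta\}$.

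Our i.i.d. learner takes $S$ to be the sample with $*$ removed. It takes $\Theta$ to be the set of $\theta$ for which some $E_{\theta,i}$ contains two distinct sample points. This set is finite by (P1). The following lemma is proved in Appendix A.

**Lemma 3.** *Let $\theta\in\mathcal M_n$ and $p=P(E_\theta)$. If $mp\ge60nv_n$, then with probability at least $1/2$ over a sample from $P^{\otimes m}$, the output of this learner has mean gain at least $v_np/24$ under $P$.*

*Proof of Theorem 4.* We first verify the rate. The comparator indexed by $\theta$ has mean gain $v_np/48$. If Lemma 3 applies, the learner gains at least this much in expectation. Otherwise $p\le\min\{1,60nv_n/m\}\le(60nv_n/m)^a$. Since $v_n^{1+a}n^a=1$, the comparator then gains at most $2m^{-a}$. Gains are nonnegative, so the rate follows.

For the lower bound, let $n=\lceil\gamma^{-(1+a)/(1+2a)}\rceil$. Then
$$
v_n/n\le\gamma,\qquad v_n\ge\gamma^{a/(1+2a)}/\sqrt2,\qquad n\le2/\gamma .
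$$
Divide time into epochs of length $n$, and draw an independent Gaussian $\theta\in\mathcal M_n$ for each. Let $R_{\theta,i}$ be the law of $z(\theta,i,u)$ for uniform $u$. At the $i$th time of an epoch, use
$$
P_t=(1-\lambda_i)\delta_*+\lambda_iR_{\theta,i},\qquad \lambda_i=\min\{i,n+1-i\}/n .
$$

Finite sets are $R_{\theta,i}$-null. By (P1), so is $E_{\theta'}$ for every $\theta'\ne\theta$. Hence the mean gain of any $g\in\mathcal G$ under $R_{\theta,i}$ lies in $[0,v_n]$, does not depend on $i$, and is zero unless $\theta\in\Theta$. Since $|\lambda_{i+1}-\lambda_i|\le1/n$ and $\lambda_1=\lambda_n=1/n$, consecutive discrepancies are at most $v_n/n\le\gamma$. This includes the steps between epochs.

Within an epoch, the strategy sees at most one restriction of $\theta$ in each variable. Condition on its internal randomness, the other epochs, all the values $u$, the choices between $*$ and $R_{\theta,i}$, and all $n$ restrictions. By (P2), the finite set $\Theta$ of its predictor contains the current $\theta$ with probability zero. Thus, for almost every sequence of polynomials, its expected gain is zero at every time.

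The comparator gains $\lambda_iv_n/48$, and $\sum_i\lambda_i\ge n/4$. For $T\ge n$, the cumulative excess risk is therefore at least $\lfloor T/n\rfloor nv_n/192\ge Tv_n/384$, which gives the claim. ∎

The same example bears on a question of Dughmi, Kalayci and York (2025). In *agnostic transductive learning*, an adversary fixes $z_1,\ldots,z_n$ and a uniformly chosen point is held out. The learner's expected loss on that point is compared with $\inf_{f\in\mathcal F}\frac1n\sum_if(z_i)$. The known conversion of a PAC learner to this model loses a factor $1/\epsilon$ in sample size. Those authors remove the factor for binary classification and ask whether the equivalence holds more broadly. It does not hold for all bounded losses.

**Corollary 2.** *The problem of Theorem 4 has agnostic PAC sample complexity $O(\epsilon^{-1/a}\log(2/\delta))$ and agnostic transductive sample complexity $\Omega(\epsilon^{-1-1/a})$.*

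*Proof.* Choose a comparator with at least half the optimal mean gain, and let $m=\lceil(4/\epsilon)^{1/a}\rceil$. If Lemma 3 does not apply to it, the optimal gain is at most $4m^{-a}\le\epsilon$. Otherwise, a batch of $m$ points gives at least the optimal gain with probability $1/2$. The learner's gain only increases as points are added, so $\lceil\log_2(1/\delta)\rceil$ batches suffice.

For the lower bound, take $z_i=z(\theta,i,u_i)$, with Gaussian $\theta\in\mathcal M_n$ and independent uniform $u_i$. As above, any learner has expected gain zero on the held-out point. The comparator gains $n^{-a/(1+a)}/48$. ∎

To put this example in supervised form, use a one-point instance space and the label space $\mathcal Z\sqcup\mathcal G$. Let the loss be $g(z)$ for prediction $g$ and label $z$, and $1$ in all other cases.

## 5 Discussion and Open Problems

Theorems 1 and 3 determine the worst-case cost of simulating i.i.d. data from a drifting product process. At a fixed small error, $n$ observations are worth $\Theta(\min\{n,\sqrt n/\gamma\})$ i.i.d. samples.

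Our lower bounds use only product processes, and we do not claim that the mixing terms are optimal. In particular, we do not know whether $m\beta_k$ can be replaced by $O(\beta_k)$ in Theorem 2(i), as it can for proper learners.

The loss in Theorem 4 was built for the purpose. Corollary 2 therefore leaves open whether PAC and transductive learning are equivalent for particular losses, such as the multiclass zero-one loss. It would be useful to find a condition weaker than properness under which the recursion (10) still holds.

## Appendix A. Proof of Lemma 3

Write $v=v_n$ and $p_i=P(E_{\theta,i})$. Since $a\le1$, we have $nv\ge\sqrt n\ge1$. Call $i$ *concentrated* if some point of $E_{\theta,i}$ has mass at least $p_i/3$, and *spread* otherwise.

First suppose the concentrated indices carry mass at least $p/2$. Choose one such point for each of them, and discard the points of mass below $p/(12n)$. The retained points have total mass at least $p/12$.

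As long as the retained points already seen have mass below $vp/24$, each draw finds a new retained point with probability at least $p/24$. At most $\lceil nv/2\rceil\le nv$ such discoveries bring the mass seen to $vp/24$. The expected number of draws needed is thus at most $24nv/p\le m/2$. By Markov's inequality, $P(S)\ge vp/24$ with probability at least $1/2$, and the gain on $S$ is $1$.

Now suppose the spread indices carry mass at least $p/2$. For each of them, cutting at a quantile of $u$ divides $E_{\theta,i}$ into two parts, each of mass at least $p_i/3$. If the sample meets both parts for some $i$, then $\theta\in\Theta$ and the mean gain is at least $vp$.

Consider first a sample of $\mathrm{Poisson}(m/2)$ size. The counts in the parts are then independent, with means at least $y_i=mp_i/6$. Summing over the spread indices, $\sum_iy_i\ge mp/12\ge5\sqrt n$, so $\sum_iy_i^2\ge25$. If some $y_i\ge3$, the failure probability is at most $2e^{-3}<1/4$. Otherwise $1-e^{-y_i}\ge y_i/4$ for every $i$, and the failure probability is at most
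$$
\prod_i\big(1-(1-e^{-y_i})^2\big)\le e^{-25/16}<1/4 .
$$
The Poisson size is at most $m$ with probability at least $1/2$, and failure becomes less likely as the sample grows. A sample of size $m$ therefore fails with probability at most $1/2$. ∎
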